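# ON THE NUMBER OF LINEAR SOLVES REQUIRED BY INTERIOR-POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldfarb [4] accelerate an interior-point method by solving additional linear systems with a matrix that has already been factored. We determine how much can be gained from such solves. Our main result concerns linear programs with $m$ nonnegative variables and $p$ equality constraints, $0<p<m$, started on the central path. It covers every deterministic method that accesses the constraint matrix only through matrix-vector products and exact solves with diagonally weighted, possibly regularized, KKT matrices. We show that $\Theta(\min\{p,\,m-p,\,\sqrt m\})$ such operations are necessary and sufficient, in the worst case, to halve the duality gap. The lower bound assumes nothing about barriers, neighborhoods, step sizes or other computation. Hence the factor $\sqrt m$ in the classical complexity bound is optimal in this model. We also prove a local result for nonlinear problems. Suppose a deterministic method makes $s_i$ solves after its $i$th factorization and boundedly many matrix-free evaluations between solves. Then it cannot have an order of convergence above $\prod_i(s_i+1)$ uniformly in the dimension. Under standard nondegeneracy assumptions, the matrix of [4] attains this order up to logarithmic factors.

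**Key words.** interior-point method, linear programming, nonlinear programming, oracle complexity, lower bound, correction steps, order of convergence

## 1. Introduction.

Interior-point methods for the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge0,\quad g(x)=0,$$

where $x\in\Re^n$, $c(x)\in\Re^m$ and $g(x)\in\Re^p$, apply variants of Newton's method to the equations

$$\mathcal R_\mu(z)=\begin{bmatrix}\nabla f(x)-\nabla c(x)u+\nabla g(x)v\\ C(x)u-\mu e\\ g(x)\end{bmatrix}=0.\tag{1.1}$$

Here $z=(x,u,v)$, $C(x)=\mathrm{diag}(c(x))$, $e$ is the vector of ones and $\mu>0$ is the barrier parameter. The $\ell_2$-penalty method of Chen and Goldfarb [4] factors the matrix

$$\mathcal M_r(z)=\begin{bmatrix}\mathcal H&-\nabla c(x)&\nabla g(x)\\ \mathcal U\nabla c(x)^\top&C(x)&0\\ \nabla g(x)^\top&0&-\frac{\|g(x)\|}{r}I\end{bmatrix},\tag{1.2}$$

where $\mathcal U=\mathrm{diag}(u)$, $r>0$ is a penalty parameter, and $\mathcal H$ is the Hessian of the Lagrangian, to which a positive multiple of $I$ may be added. With one solve per factorization the method can converge only linearly. Two further solves make it superlinearly convergent. The correctors of Mehrotra [13] and Gondzio [9] likewise buy progress with extra solves, and factorization counts remain a standard measure of performance; see, e.g., [10]. This raises the question of how much progress a given number of solves can buy, if the weights, right hand sides and iterates are all chosen in the best possible way.

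We first study this question for the linear program

$$(\mathrm{LP}_A)\qquad \text{minimize } e^\top x\quad\text{subject to}\quad Ax=Ae,\quad x\ge0,$$

where $A\in\Re^{p\times m}$ and $AA^\top=I$. Its optimal value is denoted by $\mathrm{val}(A)$. A dual slack $u$ is feasible if $u\ge0$ and $u-e\in\mathrm{range}(A^\top)$. A feasible pair satisfies $(x-e)^\top(u-e)=0$, and hence

$$m-e^\top u\le\mathrm{val}(A)\le e^\top x,\qquad x^\top u=e^\top x+e^\top u-m.\tag{1.3}$$

The pair $(e,e)$ lies on the central path and has duality gap $m$. Every standard form linear program with a known central point can be scaled to this form.

**The model.** A method knows $m$ and $p$ but not $A$. In one *solve* it chooses a positive definite diagonal matrix $D$, a scalar $\sigma\ge0$ and vectors $h_1,h_2$, and receives the exact solution of

$$\begin{bmatrix}D&A^\top\\ A&-\sigma I\end{bmatrix}\begin{bmatrix}d\\ y\end{bmatrix}=\begin{bmatrix}h_1\\ h_2\end{bmatrix}.\tag{1.4}$$

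Its requests and its output may be arbitrary deterministic functions of the previous answers.

Products with $A$ and $A^\top$ are special cases of (1.4). Indeed, for $D=I$ and $\sigma=0$ we get $y=Ah_1$ if $h_2=0$, and $d=A^\top h_2$ if $h_1=0$. Normal equations and weighted least squares problems also have this form. So does a system with the matrix (1.2), after its second block is eliminated. The model thus contains primal, dual and primal-dual methods, feasible or infeasible, with any separable barrier and any correction steps. It excludes methods that inspect the entries of $A$ or of its factors.

Our main result, Theorem 2.4, says that after $K$ solves a method may still be unable to tell whether

$$\mathrm{val}(A)\le400K\sqrt m\qquad\text{or}\qquad\mathrm{val}(A)\ge m-400K\sqrt m,$$

provided $1\le K\le\sqrt m/640$ and $2K+1\le p\le m-K-1$. In this range each solve removes at most a fraction $\mathcal O(1/\sqrt m)$ of the initial gap, which is what short-step path following achieves. Our second result, Theorem 3.1, concerns nonlinear problems near a solution, where factorizations and solves have different values. It identifies the best dimension-independent order of convergence for every schedule of the two operations.

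The bound of $\mathcal O(\sqrt m\ln(1/\epsilon))$ iterations goes back to Renegar [15]. The lower bounds known to us restrict the form of the steps or the location of the iterates. Todd and Ye [18] show that a class of long-step primal-dual methods can need order $m^{1/3}$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [6] come within logarithmic factors of $\sqrt m$ for methods that follow the central path. The exponential bounds in [1, 2] concern trajectories in a neighborhood of a central path and data of very large magnitude. None of these results excludes a method that leaves the path and uses its solves in another way.

Such methods do exist for special problems. For instance, about $m^{1/3}$ weighted least squares solves suffice for $\ell_1$ and $\ell_\infty$ regression at fixed accuracy [8]. Theorem 2.4 shows that no deterministic analog exists for general linear programs. The restriction to deterministic methods matters when $p\ll m$, since the randomized method of Lee and Sidford [11] uses $\sqrt p$ solves up to logarithmic factors. We prove no lower bound for randomized methods, and we do not show that the factor $\ln(1/\epsilon)$ is necessary.

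Locally, order $s+1$ from one factorization and $s$ solves is due to Shamanskii [17]. Related interior-point and penalty methods appear in [20] and [7]. Our contribution here is the matching lower bound. The closest result that we know is the $\ln\ln(1/\epsilon)$ bound of Arjevani, Shamir and Shiff [3], which counts calls to a second-order oracle and does not separate factorizations from solves. Both of our lower bounds use resisting oracles in the sense of Nemirovski and Yudin [14].

For the local upper bound only, we need the conditions of [4] at a KKT point $z^*=(x^*,u^*,v^*)$.

**Assumption A.** The Hessians of $f$, $c_i$ and $g_i$ are Lipschitz continuous near $x^*$. The active constraint gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold.

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, $e_i$ for a coordinate vector, and $e_{\mathcal I}=\sum_{i\in\mathcal I}e_i$. For a subspace $\mathcal V$ and a vector $a$, $\mathcal V+a$ denotes their linear span. The symbol $\Theta(\cdot)$ indicates upper and lower bounds up to constant factors.

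Section 2 proves the lower bound for linear programs and Section 3 the local lower bound. Section 4 shows that both are attained. Section 5 contains two examples and some open questions.

## 2. Analysis for a linear program.

We answer the requests without fixing $A$. We commit only to subspaces $\mathcal P\subseteq\ker A$ and $\mathcal Q\subseteq\mathrm{range}(A^\top)$. We also keep vectors $\xi\perp\mathcal Q$ and $\zeta\perp\mathcal P$, most of whose entries are close to one. At the end we can put either $\xi$ into $\ker A$ or $\zeta$ into $\mathrm{range}(A^\top)$, and these choices give very different optimal values.

As shown below, a solve amounts to writing a vector $h$ as $a+Wb$, where $a\in\ker A$, $b\in\mathrm{range}(A^\top)$ and $W$ is diagonal. The first lemma says when this can be done while keeping both choices open.

**LEMMA 2.1.** *Let $\mathcal P\perp\mathcal Q$ be subspaces of $\Re^m$ with $\dim\mathcal P+\dim\mathcal Q\le m-3$. Let $\xi\perp\mathcal Q$, $\zeta\perp\mathcal P$ and $h\in\Re^m$, and let $W$ be diagonal and positive definite. Put $\mathcal V=W^{-1/2}(\mathcal P+h)+W^{1/2}\mathcal Q$, and suppose that*

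$$\mathrm{dist}\big(t_1W^{-1/2}\xi+t_2W^{1/2}\zeta,\ \mathcal V\big)^2\ge4t_1t_2\,\xi^\top\zeta\qquad\forall\,t_1,t_2\in\Re.\tag{2.1}$$

*Then there are vectors $a,b$ with $a+Wb=h$, $(\mathcal P+a)\perp(\mathcal Q+b)$, $a\perp\zeta$ and $b\perp\xi$.*

*Proof.* Multiply $\mathcal P,\xi,h,a$ by $W^{-1/2}$ and $\mathcal Q,\zeta,b$ by $W^{1/2}$. This preserves every inner product in the statement, so we may assume that $W=I$.

Let a bar denote projection onto $\mathcal C=(\mathcal P+\mathcal Q)^\perp$. Since $\xi-\bar\xi\in\mathcal P$ and $\zeta-\bar\zeta\in\mathcal Q$, we have $\xi^\top\zeta=\bar\xi^\top\bar\zeta$. The distance in (2.1) equals the distance from $t_1\bar\xi+t_2\bar\zeta$ to the span of $\bar h$. Hence

$$\big(\bar h^\top(t_1\bar\xi+t_2\bar\zeta)\big)^2\le\|\bar h\|^2\big(\|t_1\bar\xi+t_2\bar\zeta\|^2-4t_1t_2\bar\xi^\top\bar\zeta\big)=\|\bar h\|^2\,\|t_1\bar\xi-t_2\bar\zeta\|^2.$$

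It follows that

$$t_1\bar\xi-t_2\bar\zeta\ \mapsto\ \bar h^\top(t_1\bar\xi+t_2\bar\zeta)$$

is a well defined linear functional of norm at most $\|\bar h\|$ on the span of $\bar\xi$ and $\bar\zeta$. Take the vector in this span that represents it. As $\dim\mathcal C\ge3$, we can add a vector of $\mathcal C$ orthogonal to $\bar\xi$ and $\bar\zeta$ to obtain $w\in\mathcal C$ with

$$\|w\|=\|\bar h\|,\qquad w^\top\bar\xi=\bar h^\top\bar\xi,\qquad w^\top\bar\zeta=-\bar h^\top\bar\zeta.$$

Let $h_{\mathcal P}$ and $h_{\mathcal Q}$ be the projections of $h$ onto $\mathcal P$ and $\mathcal Q$, and set

$$a=h_{\mathcal P}+\tfrac12(\bar h+w),\qquad b=h_{\mathcal Q}+\tfrac12(\bar h-w).$$

Then $a+b=h$, $a\perp\mathcal Q$ and $b\perp\mathcal P$. The three properties of $w$ give $a\perp b$, $b\perp\xi$ and $a\perp\zeta$, respectively. ∎

We shall enforce (2.1) by changing one entry of each of $\xi$ and $\zeta$ by $4\sqrt m$. The next lemma restores their orthogonality to the earlier answers by a correction with small entries. It is a form of the coherence reducing reweighting of Cohen et al. [5], and we include a proof.

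**LEMMA 2.2.** *Let $\mathcal Q\subseteq\Re^m$ be a subspace of dimension $q$, let $\mathcal F\subseteq\{1,\dots,m\}$ and let $\tau>0$. There exist a matrix $T\in\Re^{m\times m}$ and a set $\mathcal G\subseteq\mathcal F$ with $|\mathcal F\setminus\mathcal G|\le q/\tau$ such that*

*(i) $\mathrm{rank}\,T\le q$, $\|T\|\le1$, and the rows of $T$ outside $\mathcal F$ vanish;*

*(ii) $\|Te_i\|_\infty\le\tau$ and $\|Te_i\|^2\le\tau$ for all $i$;*

*(iii) $e_i-Te_i\perp\mathcal Q$ for all $i\in\mathcal G$.*

*Proof.* If $q=0$, take $T=0$ and $\mathcal G=\mathcal F$. Otherwise, let the columns of $V$ be a basis of $\mathcal Q$, and let $v_i^\top$ be the rows of $V$. For $\varepsilon>0$, minimize

$$\ln\det(\varepsilon I+V^\top\Lambda V)-\tau\sum_{i\in\mathcal F}\ln\lambda_i$$

over $\Lambda=\mathrm{diag}(\lambda)$ with $0<\lambda_i\le1$ on $\mathcal F$ and $\lambda_i=0$ elsewhere. A minimizer exists because the first term is bounded below. At the minimizer, put

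$$G=\varepsilon I+V^\top\Lambda V,\qquad \Pi=\Lambda^{1/2}VG^{-1}V^\top\Lambda^{1/2}.$$

Then $0\preceq\Pi\preceq I$ and $\mathrm{rank}\,\Pi\le q$. The optimality conditions give $\Pi_{ii}\le\tau$, with equality if $0<\lambda_i<1$. As $\mathrm{trace}\,\Pi\le q$, the set $\mathcal G_\varepsilon=\{i:\lambda_i=1\}$ omits at most $q/\tau$ elements of $\mathcal F$.

Moreover, $|\Pi_{ji}|\le\tau$ and $\|\Pi e_i\|^2\le\Pi_{ii}\le\tau$. Hence $T_\varepsilon=\Lambda^{1/2}\Pi$ satisfies (i) and (ii). For $i\in\mathcal G_\varepsilon$ we have

$$\|V^\top(e_i-T_\varepsilon e_i)\|^2=\|\varepsilon G^{-1}v_i\|^2\le\varepsilon\,v_i^\top G^{-1}v_i\le\varepsilon\tau.$$

Let $\varepsilon\to0$ along a sequence for which $\mathcal G_\varepsilon$ is constant and $T_\varepsilon$ converges. The limit satisfies (i)–(iii). ∎

We call $(\mathcal P,\mathcal Q,J)$ a *record* if $\mathcal P\perp\mathcal Q$ and $J:\mathcal Q\to\Re^p$ is a linear isometry. A matrix $A$ with $AA^\top=I$ *fits* the record if $A$ vanishes on $\mathcal P$ and agrees with $J$ on $\mathcal Q$. In that case $\|Ab\|=\|b\|$ for $b\in\mathcal Q$, and so $A^\top Jb=b$.

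We now construct the resisting oracle. Entries that have drifted too far receive no further corrections, a device familiar from discrepancy theory [12].

**LEMMA 2.3.** *Let $1\le K\le\sqrt m/640$, $p\ge2K$, $\gamma=320K/\sqrt m$ and $\alpha\in\{-4\sqrt m,\,4\sqrt m\}$. The requests of any deterministic method can be answered so that the following holds after $k$ solves, for $0\le k\le K$. There is a record with $\dim\mathcal P\le k$ and $\dim\mathcal Q\le2k$ such that every matrix fitting it produces the answers given. Moreover, there are vectors*

$$\xi=e+\theta+\alpha e_{\mathcal I}\perp\mathcal Q,\qquad\zeta=e+\theta'+\alpha e_{\mathcal I'}\perp\mathcal P,\tag{2.2}$$

*where $\mathcal I$ and $\mathcal I'$ are disjoint sets of $k$ indices and*

$$\|\theta\|_\infty,\ \|\theta'\|_\infty\le\gamma,\qquad\|\theta\|^2,\ \|\theta'\|^2\le3600Kk.\tag{2.3}$$

*Proof.* Since $\gamma\le\frac12$, any vectors of the form (2.2)–(2.3) satisfy

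$$|\xi^\top\zeta|\le\tfrac94m+3K|\alpha|\le4m.\tag{2.4}$$

For $k=0$ take $\mathcal P=\mathcal Q=\{0\}$ and $\xi=\zeta=e$. Suppose the claim holds for some $k<K$, and let $(D,\sigma,h_1,h_2)$ be the next request.

*Step 1. Reduction of the request.* If $h_2\notin J\mathcal Q$, enlarge $\mathcal Q$ by a unit vector orthogonal to $\mathcal P$, $\mathcal Q$ and $\xi$. Let $J$ map this vector to the normalized component of $h_2$ orthogonal to the old range of $J$. In either case we now have $h_2=Jb_0$ with $b_0\in\mathcal Q$. Put

$$W=\sigma I+D^{-1},\qquad h=D^{-1}h_1-b_0.$$

Suppose $A$ fits the record, $a\in\ker A$, $b\in\mathrm{range}(A^\top)$ and $a+Wb=h$. Then

$$d=a+b_0+\sigma b,\qquad y=Ab\tag{2.5}$$

is the solution of (1.4), because $Dd+A^\top y=D(h+b_0)=h_1$ and $Ad-\sigma y=Ab_0=h_2$.

*Step 2. Choice of two indices.* Let $\tau=40K/m$. Apply Lemma 2.2 to $\mathcal Q$ and $\mathcal F=\{j:|\theta_j|\le\gamma/2\}$ to obtain $T$ and $\mathcal G$. Apply it to $\mathcal P$ and $\mathcal F'=\{j:|\theta'_j|\le\gamma/2\}$ to obtain $T'$ and $\mathcal G'$. With $\mathcal V$ as in Lemma 2.1, define

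$$\widehat{\mathcal V}=\mathcal V+W^{-1/2}(\mathrm{range}(T)+\xi)+W^{1/2}(\mathrm{range}(T')+\zeta).$$

Its dimension is at most $6K+3\le9K$. Let $\widehat\Pi$ be the orthogonal projector onto $\widehat{\mathcal V}$. We seek an index $i\notin\mathcal I\cup\mathcal I'$ such that

$$i\in\mathcal G,\qquad|\theta^\top Te_i|\le5\|\theta\|/\sqrt m,\qquad\|\widehat\Pi e_i\|\le\tfrac12.\tag{2.6}$$

We also seek $i'\notin\mathcal I\cup\mathcal I'\cup\{i\}$ satisfying (2.6) with $\mathcal G',\theta',T'$ in place of $\mathcal G,\theta,T$.

By (2.3), at most $3600K^2/(\gamma/2)^2\le m/7$ indices lie outside $\mathcal F$. At most $2K/\tau=m/20$ lie in $\mathcal F\setminus\mathcal G$. Since $\|T^\top\theta\|\le\|\theta\|$, at most $m/25$ violate the second condition in (2.6). Since $\mathrm{trace}\,\widehat\Pi\le9K$, at most $36K$ violate the third. The same counts hold for $i'$. Including the indices already used, each choice excludes at most

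$$m/7+m/20+m/25+38K<m/2$$

indices. Here we used $K\le K^2\le m/640^2$.

At least $m/2$ diagonal entries of $W$ are no larger than their median, and at least $m/2$ are no smaller. We can therefore choose $i$ and $i'$ so that, in addition,

$$W_{ii}\le W_{i'i'}.\tag{2.7}$$

*Step 3. Update of $\xi$ and $\zeta$.* Set

$$\xi^+=\xi+\alpha(e_i-Te_i),\qquad\zeta^+=\zeta+\alpha(e_{i'}-T'e_{i'}).$$

Then $\xi^+\perp\mathcal Q$ and $\zeta^+\perp\mathcal P$ by Lemma 2.2 (iii). The vector $\xi^+$ has the form (2.2) with index set $\mathcal I\cup\{i\}$ and $\theta^+=\theta-\alpha Te_i$. Only the entries of $\theta$ in $\mathcal F$ change, and they change by at most $|\alpha|\tau=\gamma/2$. Thus $\|\theta^+\|_\infty\le\gamma$. From (2.6), Lemma 2.2 (ii) and $\|\theta\|\le60K$ we obtain

$$\|\theta^+\|^2\le\|\theta\|^2+40\|\theta\|+640K\le\|\theta\|^2+3600K.$$

The same argument applies to $\zeta^+$. Hence (2.3) holds for $k+1$, and (2.4) holds for $\xi^+$ and $\zeta^+$.

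*Step 4. The answer.* Modulo $\widehat{\mathcal V}$, the vector $t_1W^{-1/2}\xi^++t_2W^{1/2}\zeta^+$ equals

$$w=\alpha t_1W_{ii}^{-1/2}e_i+\alpha t_2W_{i'i'}^{1/2}e_{i'}.$$

By (2.6), $\|\widehat\Pi w\|\le\frac12(|w_i|+|w_{i'}|)\le\|w\|/\sqrt2$. Using $\mathcal V\subseteq\widehat{\mathcal V}$, (2.7) and (2.4), we get

$$\mathrm{dist}\big(t_1W^{-1/2}\xi^++t_2W^{1/2}\zeta^+,\mathcal V\big)^2\ge\tfrac12\|w\|^2\ge|w_iw_{i'}|\ge16m|t_1t_2|\ge4t_1t_2(\xi^+)^\top\zeta^+.$$

Lemma 2.1 therefore applies to $\xi^+$ and $\zeta^+$ and provides $a$ and $b$. Replace $\mathcal P$ by $\mathcal P+a$ and $\mathcal Q$ by $\mathcal Q+b$. Extend $J$ isometrically, which is possible since $2k+2\le p$. Return $d=a+b_0+\sigma b$ and $y=Jb$. By (2.5), every matrix fitting the new record produces this answer. It also produces the earlier answers, since it fits the old record. ∎

We can now prove the main result. Its second part shows that detecting infeasibility is equally hard, even when a well scaled certificate exists.

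**THEOREM 2.4.** *Let $1\le K\le\sqrt m/640$ and $2K+1\le p\le m-K-1$. Consider any deterministic method that makes at most $K$ solves (1.4). For each of the following two properties there are matrices $A_1,A_2\in\Re^{p\times m}$ with orthonormal rows that have the property and on which the method receives identical answers.*

*(i) $\mathrm{val}(A_1)\le400K\sqrt m$ and $\mathrm{val}(A_2)\ge m-400K\sqrt m$.*

*(ii) Each of $\ker A_1$ and $\mathrm{range}(A_2^\top)$ contains a vector with all entries in $[1,\,3+8\sqrt m]$. In particular, the system $Ax=0$, $x\ge e$ is feasible for $A_1$ and infeasible for $A_2$.*

*Proof.* We may assume that exactly $K$ solves are made. Answer them as in Lemma 2.3. By (2.2) and the bounds on $p$, there are subspaces $\mathcal L_1,\mathcal L_2$ of dimension $m-p$ with

$$\mathcal P+\xi\subseteq\mathcal L_1\subseteq\mathcal Q^\perp,\qquad\mathcal P\subseteq\mathcal L_2\subseteq(\mathcal Q+\zeta)^\perp.$$

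Define $A_j$ to be zero on $\mathcal L_j$, and on $\mathcal L_j^\perp$ to be an isometry onto $\Re^p$ that extends $J$. Both matrices fit the record. Also, $\xi\in\ker A_1$ and $\zeta\in\mathrm{range}(A_2^\top)$.

For (i), take $\alpha=-4\sqrt m$. Then $\xi\le(1+\gamma)e$, so $x=e-\xi/(1+\gamma)$ is feasible for $A_1$. Its objective value is

$$e^\top x=\frac{\gamma m-e^\top\theta+4K\sqrt m}{1+\gamma}\le(320+60+4)K\sqrt m.$$

Similarly, $u=e-\zeta/(1+\gamma)$ is dual feasible for $A_2$, and $e^\top u\le384K\sqrt m$. Now (i) follows from (1.3).

For (ii), take $\alpha=4\sqrt m$ and use the vectors $2\xi$ and $2\zeta$. ∎

**COROLLARY 2.5.** *Under the conditions of Theorem 2.4, any estimate of $\mathrm{val}(A)$ returned by the method has error at least $m/2-400K\sqrt m$ for some $A$. If the method returns a feasible pair $(x,u)$ for every $A$, then for some $A$,*

$$x^\top u\ge\Big(1-\frac{800K}{\sqrt m}\Big)m.$$

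*Proof.* The output is the same for the two matrices in Theorem 2.4 (i), which gives the first claim. In the second case $(x,u)$ is feasible for both matrices, so (1.3) yields $x^\top u\ge\mathrm{val}(A_2)-\mathrm{val}(A_1)$. ∎

## 3. Local analysis for a nonlinear program.

Near a solution we count factorizations and solves separately. For a lower bound it suffices to treat (P) without constraints, in which case (1.2) reduces to $\mathcal H$. For $0<\delta\le1$, let $\mathcal S_\delta$ be the class of functions $f\in C^\infty(\Re^n)$ that satisfy

$$\tfrac12I\preceq\nabla^2f(x)\preceq2I,\qquad\|\nabla^3f(x)\|\le1\qquad\forall x,$$

and whose minimizer $x^*$ has norm at most $\delta$. These problems satisfy Assumption A. A method may access $f$ in three ways.

* In an *evaluation* it names $x,d_1,\dots,d_q$ with $q\ge0$, and receives $f(x)$ and the vector $\nabla^{q+1}f(x)[d_1,\dots,d_q]$.
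* In a *factorization* it specifies a matrix $M$ and receives nothing. Here $M$ is any explicitly given matrix plus a finite linear combination of matrices $\nabla^{q+2}f(x)[d_1,\dots,d_q]$, at points and directions that the method names.
* In a *solve* it names a vector $h$ and receives $M^{-1}h$, where $M$ is any matrix factored earlier.

All other computation is free. We require the method to be well defined on $\mathcal S_\delta$, so that the matrices it factors are nonsingular. Its output also counts as a named vector.

**THEOREM 3.1.** *For every integer $t\ge0$ there is a constant $c_t>0$ with the following property. Suppose a deterministic method makes at most $S$ solves, never makes more than $t$ evaluations without an intervening solve, and names or receives at most $N$ vectors. If $n\ge N+(S+1)(t+2)$, then for some $f\in\mathcal S_\delta$ its output $\hat x$ satisfies*

$$\|\hat x-x^*\|\ge(c_t\delta)^{\prod_i(s_i+1)},$$

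*where $s_i$ is the number of solves made on $f$ after the $i$th factorization and before the next one.*

*Proof.* We build $f$ from paths that are too long to be crossed by $t$ evaluations, in the manner of lower bounds for distributed optimization [16]. Consecutive paths are joined by weak links that do not appear in the matrices already factored.

*Step 1. The functions.* Put $L=t+2$. Path $l$, for $l\ge0$, consists of vectors $a_{l,1},\dots,a_{l,L}$, and all these vectors are orthonormal. Let

$$Q_l=\tfrac18\sum_{j<L}(a_{l,j}-a_{l,j+1})(a_{l,j}-a_{l,j+1})^\top,\qquad\omega=a_{l,L}^\top(I+Q_l)^{-1}a_{l,1}.$$

Then $0\preceq\sum_lQ_l\preceq\frac12I$. The number $\omega$ depends only on $t$. It lies in $(0,1]$, because $I+Q_l\succeq I$ is an irreducible M-matrix on path $l$.

Let $k(1)\le k(2)\le\cdots$ be integers with $k(1)=0$ and $k(j+1)\in\{k(j),j\}$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$. For a constant $\kappa\in(0,\frac1{16}]$ chosen below, define recursively

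$$\begin{aligned}f_0(x)&=\tfrac12x^\top(I+Q_0)x-\tfrac\delta2a_{0,1}^\top x,\\ f_l(x)&=f_{l-1}(x)+\tfrac12x^\top Q_lx-\kappa\varepsilon_k\,\chi\!\left(\frac{\|x-\bar x_k\|^2}{\varepsilon_k^2}\right)(a_{l-1,L}^\top x)(a_{l,1}^\top x),\quad k=k(l).\end{aligned}\tag{3.1}$$

Here $\bar x_l$ minimizes the quadratic obtained from $f_l$ by replacing every factor $\chi$ by $1$, and $\varepsilon_l=a_{l,L}^\top\bar x_l$. We call the last term of (3.1) link $l$.

Let $B_l$ be the Hessian of this quadratic. The links involve disjoint pairs of path vectors. So, by induction, $B_l\succeq\frac12I$ and $\varepsilon_l\le\|\bar x_l\|\le\delta$. In the basis of path vectors, $B_l$ has nonpositive off-diagonal entries, and hence its inverse is entrywise nonnegative. Also, $\bar x_l$ lies in the span of paths $0,\dots,l$, which gives

$$B_j(\bar x_j-\bar x_l)=\kappa\varepsilon_{k(l+1)}\varepsilon_l\,a_{l+1,1},\qquad j>l.\tag{3.2}$$

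In particular, $a_{l-1,L}^\top\bar x_l\ge\varepsilon_{l-1}$. The equations for $\bar x_l$ on path $l$ now yield

$$\varepsilon_0=\omega\delta/2,\qquad\varepsilon_l=\omega\kappa\varepsilon_{k(l)}\,a_{l-1,L}^\top\bar x_l\ge\omega\kappa\,\varepsilon_{k(l)}\varepsilon_{l-1}>0.\tag{3.3}$$

Thus the recursion is well defined. From (3.2) we also obtain

$$\varepsilon_j\le\|\bar x_j-\bar x_l\|\le\varepsilon_l/8,\qquad j>l.\tag{3.4}$$

*Step 2. Membership in $\mathcal S_\delta$.* Group together the links $j\le l$ with a common value $k(j)=k$. In the variable $w=(x-\bar x_k)/\varepsilon_k$, their sum is

$$-\kappa\varepsilon_k^3\,\chi(\|w\|^2)\Big(a_{k+1,1}^\top w+\sum_j(a_{j-1,L}^\top w)(a_{j,1}^\top w)\Big).$$

The linear and quadratic forms in parentheses have norm at most one. Hence the second and third derivatives of the group with respect to $x$ are bounded by $C_0\kappa\varepsilon_k$ and $C_0\kappa$, where $C_0\ge8$ depends only on $\chi$. Take $\kappa=1/(2C_0)$.

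By (3.4), the Hessians of all groups have total norm at most $\frac12\cdot\frac87\varepsilon_0<\frac12$. The third derivative of a group vanishes outside the shell $\varepsilon_k/4\le\|x-\bar x_k\|\le\varepsilon_k/2$, and (3.4) shows that these shells are disjoint. It also shows that every factor $\chi$ in $f_l$ equals $1$ near $\bar x_l$. Therefore $f_l\in\mathcal S_\delta$, and its minimizer is $\bar x_l$.

*Step 3. The answers.* Stage $0$ begins with the run, and stage $l\ge1$ begins after the $l$th solve has been answered. A stage ends when the next solve has been requested or the output has been named. Let $k(l)$ be the stage of the last factorization preceding the $l$th solve. This sequence has the form required in Step 1.

We choose $a_{l,1}$ at the beginning of stage $l$. We choose $a_{l,j+1}$ just after the $j$th evaluation of the stage has been requested. The remaining vectors of path $l$, which include $a_{l,L}$, are chosen at the end of the stage. Each is a unit vector orthogonal to the earlier path vectors and to everything named or received so far. The bound on $n$ allows this.

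The evaluations of stage $l$ are answered according to $f_l$. The $j$th answer does not depend on the vectors still to be chosen, because its point and directions are orthogonal to $a_{l,j+1},\dots,a_{l,L}$. The solve that ends the stage is also answered according to $f_l$.

We check that $f_{l+1}$ reproduces all answers up to and including that solve. All points and directions used so far lie in the subspace orthogonal to $a_{l,L}$ and to path $l+1$. Both $f_{l+1}-f_l$ and its gradient vanish identically on this subspace. So the evaluations are unchanged.

Next let $k=k(l+1)$. Every point used in a factorization was named by the end of stage $k$. It is orthogonal to $a_{k,L}$, so its distance from $\bar x_k$ is at least $\varepsilon_k$, and link $l+1$ vanishes near it. Each factored matrix therefore changes only by a multiple of $Q_{l+1}$. This matrix annihilates the answers to all solves so far, so these answers remain correct.

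*Step 4. The error.* Suppose the method stops in stage $l$, and take $f=f_l$. Since $\hat x\perp a_{l,L}$, we have $\|\hat x-x^*\|\ge\varepsilon_l$. Define $\pi_0=1$ and $\pi_j=\pi_{j-1}+\pi_{k(j)}$. Then $\pi_l=\prod_i(s_i+1)$, and (3.3) gives

$$\omega\kappa\varepsilon_l\ge(\omega\kappa\varepsilon_0)^{\pi_l}$$

by induction. As $\omega\kappa\le1$, the theorem holds with $c_t=\omega^2\kappa/2$. ∎

With $F$ factorizations and $S$ solves, the exponent is at most $(1+S/F)^F$. Thus a method with one solve per iteration and boundedly many factorizations cannot converge quadratically with constants independent of the dimension.

## 4. Algorithms and convergence.

In this section we show that standard techniques attain both lower bounds.

### 4.1. Reduction of the duality gap.

We use the following property of the short-step primal-dual method [19, Chapter 5]. Let $(x,u)$ be strictly feasible, $X=\mathrm{diag}(x)$ and $\mu=x^\top u/m$, and suppose $\|Xu-\mu e\|\le0.4\mu$. Then the full Newton step with target $\mu^+=(1-0.4/\sqrt m)\mu$ gives a pair that has the same properties and has gap $m\mu^+$.

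This step is a single solve (1.4), with $D=X^{-1}\mathcal U$, $\sigma=0$, $h_1=\mu^+X^{-1}e-u$ and $h_2=0$. The changes in $x$ and $u$ are $d$ and $h_1-Dd$.

**THEOREM 4.1.** *For $0<p<m$, let $K^*(m,p)$ be the least number of solves (1.4) with which a deterministic method can return, for every $A$, a feasible pair for $(\mathrm{LP}_A)$ with gap at most $m/2$. Then, with absolute constants,*

$$K^*(m,p)=\Theta\big(\min\{p,\ m-p,\ \sqrt m\}\big).$$

*Proof.* The only pair feasible for every $A$ is $(e,e)$, so $K^*\ge1$. By Corollary 2.5, $K^*$ exceeds every positive integer $K$ with $K<\sqrt m/1600$, $2K+1\le p$ and $K\le m-p-1$. This gives the lower bound.

The short-step method started at $(e,e)$ needs at most $\lceil2\sqrt m\rceil$ solves. Alternatively, $p$ products with $A^\top$ reveal $A$.

It remains to show that $m-p+1$ solves suffice. Keep a subspace $\mathcal P\subseteq\ker A$, initially $\{0\}$, and minimize $e^\top x$ subject to $x-e\in\mathcal P$ and $x\ge0$. By duality there is $u\ge0$ with $u-e\perp\mathcal P$ and $x^\top u=0$. One solve gives the projection $d$ of $u-e$ onto $\ker A$. If $d=0$, the pair is feasible and optimal. Otherwise $d^\top(u-e)\ne0$, so $d\notin\mathcal P$, and we repeat with $\mathcal P+d$. This can happen at most $m-p$ times. ∎

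### 4.2. Fast local convergence.

Consider first Shamanskii's method [17] on $\mathcal S_\delta$, started at the origin with $\delta\le\frac13$. It takes steps $x^+=x-\nabla^2f(\tilde x)^{-1}\nabla f(x)$, where $\tilde x$ is the iterate at the last factorization. Taylor's theorem gives

$$\|x^+-x^*\|\le\big(2\|\tilde x-x^*\|+\|x-x^*\|\big)\|x-x^*\|.$$

By induction the errors do not increase, and the final error is at most $\frac13(3\delta)^{\prod_i(s_i+1)}$. Hence the exponent in Theorem 3.1 is exact for every schedule when $t\ge1$.

The same technique applies to the matrix (1.2), with the exact Hessian and fixed $r>0$.

**Algorithm 4.1. One factorization and $s$ solves.**

*Step 1.* Given $z$ with $\eta=\|\mathcal R_0(z)\|\in(0,1)$, set $\mu=\eta^{s+1}\ln(1/\eta)$ and $z_0=z$. Factor $\mathcal M_r(z)$.

*Step 2.* For $j=0,\dots,s-1$, set $z_{j+1}=z_j-\mathcal M_r(z)^{-1}\mathcal R_\mu(z_j)$.

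*Step 3.* Return $z^+=z_s$.

The first of these solves is the corrected system (2.3) of [4].

**PROPOSITION 4.2.** *Suppose Assumption A holds and $s\ge1$ is fixed. If $z\ne z^*$ is close enough to $z^*$, then Algorithm 4.1 is well defined, $c(x^+)>0$ and $u^+>0$. As $z\to z^*$,*

$$\|\mathcal R_\mu(z^+)\|=o(\mu),\qquad\|z^+-z^*\|=\mathcal O\Big(\|z-z^*\|^{s+1}\ln\frac1{\|z-z^*\|}\Big).$$

*Proof.* Under Assumption A, $\mathcal R_0'$ is Lipschitz continuous near $z^*$ and nonsingular at $z^*$. For small $\mu>0$, (1.1) has a solution $z(\mu)=z^*+\mathcal O(\mu)$ with $c(x(\mu))>0$ and $u(\mu)>0$; see [4, Section 2].

Consequently, $\eta=\Theta(\|z-z^*\|)$ and $\mathcal M_r(z)^{-1}=\mathcal O(1)$. Also, $\mathcal M_r(z)-\mathcal R_0'(z')=\mathcal O(\eta)$ uniformly on the ball $\|z'-z(\mu)\|\le\|z-z(\mu)\|$. The mean value theorem gives

$$\|z_{j+1}-z(\mu)\|=\mathcal O(\eta)\,\|z_j-z(\mu)\|.$$

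So the iterates stay in this ball, and $\|z^+-z(\mu)\|=\mathcal O(\eta^{s+1})=o(\mu)$. Both estimates follow.

Finally, $c_i(x(\mu))$ and $u_i(\mu)$ are bounded and have product $\mu$, so each is at least a constant multiple of $\mu$. A perturbation of size $o(\mu)$ leaves them positive. ∎

## 5. Examples and conclusion.

The first example shows the mechanism of Section 2 for a single solve.

**Example 1.** Let $2\le p\le m-2$, and suppose the method asks for the affine scaling direction at $(e,e)$. This is the decomposition $e=a+b$ with $a\in\ker A$ and $b\in\mathrm{range}(A^\top)$. Answer with

$$a=\tfrac12(e+w),\qquad b=\tfrac12(e-w),\qquad w=\sqrt{m/2}\,(e_2-e_1).$$

For $\beta=m/(1+\sqrt{m/2})\le\sqrt{2m}$, we have $e-\beta e_1\perp b$ and $e-\beta e_2\perp a$. Hence $x=\beta e_1$ is feasible for one matrix consistent with this answer, and $u=\beta e_2$ is dual feasible for another. The optimal value may still be at most $\sqrt{2m}$ or at least $m-\sqrt{2m}$.

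**Example 2.** An iteration of [4] uses one factorization and up to three solves near a solution. With this budget, Algorithm 4.1 has order four up to a logarithmic factor. By Theorem 3.1, no method in the model of Section 3 has a higher order uniformly in the dimension. On the other hand, let $p=\lfloor m/2\rfloor$ with $m$ large. By Theorem 4.1, any deterministic method with a bounded number of operations (1.4) per iteration needs order $\sqrt m$ iterations, in the worst case, to halve the gap of $(\mathrm{LP}_A)$.

We have found the best worst-case return on a linear solve in two regimes. From a central point of a linear program with $\min\{p,m-p\}\ge\sqrt m$, deterministic correction steps improve on short-step path following by at most a constant factor in the number of solves needed to halve the gap. Near a nondegenerate solution, $s$ solves multiply the order by $s+1$, and no larger factor can be guaranteed in high dimension. It remains open whether the factor $\ln(1/\epsilon)$ is needed at high accuracy, and whether randomization can beat $\sqrt m$ when $p$ and $m-p$ are both proportional to $m$.
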